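\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\J}{\mathbb{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\df}{{\bar c\bar o}}
\newcommand{\pf}{\textit{Proof:} }
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}

\title{Optimal Squeezing and Conditioning in the Kalman Decomposition for Linear Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
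\maketitle

\begin{abstract}
This paper determines how much squeezing is needed to put a finite-dimensional, time-invariant linear quantum system in Kalman canonical form. A theorem of Zhang, Grivopoulos, Petersen and Gough asserts that an orthogonal symplectic transformation always suffices. We show that this fails for some non-passive systems with two modes, and we replace it by two sharp results. First, for every system we find all possible singular values of the symplectic transformations to Kalman form. Their logarithms fill a polyhedron, given by Horn-type inequalities that depend on the angles between the controllable and unobservable subspaces. One explicit transformation minimizes all unitarily invariant norms. Second, for $0<\varepsilon\le1$, every $n$-mode system whose Hamiltonian and coupling matrices have norm at most one is within $\varepsilon$ of a system, with an unobservable subspace of the same dimension, that can be decomposed with condition number at most $(2/\varepsilon)^{\lfloor n/2\rfloor}$. The exponent is optimal when there are at least $n/2$ input fields. An opto-mechanical example illustrates the results.
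\end{abstract}

\section{Introduction}

Networks of quantum harmonic oscillators driven by boson fields obey linear equations of motion, and so they can be analyzed with the tools of linear systems theory. The Kalman decomposition is particularly informative here. Its uncontrollable and unobservable ($\df$) part consists of decoherence-free modes, and its uncontrollable but observable part consists of quantum-nondemolition variables.

A change of variables for such a system has to be symplectic, since it must respect the commutation relations. Zhang, Grivopoulos, Petersen and Gough \cite{ZGPG} introduced a Kalman canonical form compatible with this constraint. Their main theorem \cite[Theorems 4.1--4.4]{ZGPG} states that the transformation can always be chosen orthogonal as well as symplectic. The same authors derived a symplectic transformation from an SVD-like factorization in \cite[Theorem 1]{GZPG}, with no bound on its size. The canonical form was refined in \cite{ZPL}, and a second derivation of the orthogonal statement, through Gramians, was proposed in \cite{ZLDP}.

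Orthogonality matters for two reasons. Physically, an orthogonal symplectic matrix is a network of beam splitters and phase shifters, while any other symplectic matrix needs squeezers, whose strengths are the logarithms of its singular values \cite{Bra}. Numerically, orthogonality is the basis of the stability claim in \cite{ZGPG}. However, the orthogonal statement is false in general; see Example \ref{ex:counter}. Its proof assumes that the controllable subspace, the unobservable subspace and their orthogonal complements intersect in four subspaces that span the state space (\cite[Lemma 4.2]{ZGPG}, and likewise \cite[Theorem 3.1]{ZLDP}). All four intersections can be zero. The decomposition for passive systems in \cite{ZGPG} and the existence theorem of \cite{GZPG} are not affected.

The purpose of this paper is to find the best transformations that do exist. The answer depends on numbers $r_1\ge\dots\ge r_d>0$ that encode the principal angles strictly between $0$ and $\pi/2$ formed by the controllable and unobservable subspaces. The results are as follows. 1) Theorem \ref{thm:main} gives necessary and sufficient conditions for a list of numbers to be the singular values of a symplectic transformation to Kalman form. 2) As a consequence, an orthogonal transformation exists if and only if $d=0$. Otherwise the least condition number is $e^{2r_1}$, the least number of single-mode squeezers is $d$, and the trade-off between the two has a closed form; see Corollary \ref{cor:opt}. 3) The least condition number is unbounded on bounded sets of systems. If a backward error $\varepsilon$ is allowed, its worst case over normalized $n$-mode systems is at most $(2/\varepsilon)^{\lfloor n/2\rfloor}$, and the exponent is attained when there are at least $n/2$ fields; see Theorems \ref{thm:upper} and \ref{thm:lower}.

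The inequalities in Theorem \ref{thm:main} were found by Fomin, Fulton, Li and Poon \cite{FFLP} for a different problem, that of off-diagonal blocks of Hermitian matrices. Our proof combines their combinatorial lemma and their reflection argument with the multiplicative Horn theorem \cite{Kly,AMW}. The simplest of the inequalities corresponds to the bound of Wolf, Eisert and Plenio \cite{WEP} on the entangling power of passive optics.

Section \ref{sec:lqs} recalls the model and gives the counterexample. Section \ref{sec:exact} treats the exact decomposition, and Section \ref{sec:approx} the decomposition with backward error. Section \ref{sec:apps} contains a physical example, and Section \ref{sec:con} closing remarks.

\subsection*{Notation}

\begin{enumerate}
\item All matrices are real. $\|X\|$ is the spectral norm, $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values, and $\cond X=\|X\|\|X^{-1}\|$. For symmetric matrices, $X\ge Y$ means that $X-Y$ is positive semidefinite.
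\item $\J_k=\bigl[\begin{smallmatrix}0&I_k\\-I_k&0\end{smallmatrix}\bigr]$, $\J=\J_n$, and $\omega(x,y)=x^\top\J y$. The columns of a $2n\times2k$ matrix $Q$ form a \emph{symplectic basis} of their span if $Q^\top\J Q=\J_k$.
\item $\cW^\omega=\J\cW^\perp$ is the $\omega$-orthogonal complement of a subspace $\cW$, and $P_{\cW}$ is the orthogonal projection onto $\cW$.
\item For $\mathsf I=\{i_1<\dots<i_\ell\}$, let $\lambda(\mathsf I)=(i_\ell-\ell,\dots,i_1-1)$. The set $\mathrm{LR}^p$ of \emph{Horn triples} consists of the triples $(\mathsf I,\mathsf J,\mathsf K)$ of subsets of $\{1,\dots,p\}$, of a common cardinality $1\le\ell\le p$, for which the Littlewood--Richardson coefficient $c^{\lambda(\mathsf K)}_{\lambda(\mathsf I)\lambda(\mathsf J)}$ is positive. Thus $\mathrm{LR}^p\subset\mathrm{LR}^{p+1}$.
\end{enumerate}

\section{Linear quantum systems}\label{sec:lqs}

In the real quadrature representation, a system with $n$ modes and $m\ge1$ fields is
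\begin{equation}\label{eq:sys}
\dot{\boldsymbol x}=A\boldsymbol x+B\boldsymbol u,\qquad
\boldsymbol y=C\boldsymbol x+\boldsymbol u,\qquad
B=\J C^\top\J_m,\qquad A=\J H+\tfrac12BC .
\end{equation}
Here $\boldsymbol x$ lists $\boldsymbol q_1,\dots,\boldsymbol q_n,\boldsymbol p_1,\dots,\boldsymbol p_n$, the Hamiltonian is $\frac12\boldsymbol x^\top H\boldsymbol x$ with $H$ symmetric, and $C$ is an arbitrary $2m\times2n$ matrix. We call (\ref{eq:sys}) the system $(H,C)$. Its controllable subspace is denoted by $\cR$ and its unobservable subspace by $\cN$. The following duality is known \cite{ZGPG,GZPG}.

\begin{lemma}\label{lem:dual}
A subspace $\cW$ is $\J H$-invariant if and only if
\begin{equation}\label{eq:Horth}
y^\top Hx=0\qquad\text{for all }x\in\cW,\ y\in\cW^\omega .
\end{equation}
Moreover, $\cN$ is the largest $\J H$-invariant subspace of $\Ker C$, and $\cR=\cN^\omega$.
\end{lemma}

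\pf The first claim follows from $\omega(y,\J Hx)=-y^\top Hx$. It shows that $\cW$ is invariant exactly when $\cW^\omega$ is. Among the subspaces contained in $\Ker C$, and among those containing $\im B$, the matrices $A$ and $\J H$ have the same invariant subspaces. So $\cN$ is as stated, and $\cR$ is the smallest $\J H$-invariant subspace containing $\im B=(\Ker C)^\omega$. Since $\cW\mapsto\cW^\omega$ is an involution that reverses inclusions, $\cR=\cN^\omega$. \eop

Put $\cZ=\cR\cap\cN$. This is the kernel of $\omega$ on both $\cR$ and $\cN$, so we can write
\[
\dim\cZ=n_3,\quad\dim\cR=2n_1+n_3,\quad\dim\cN=2n_2+n_3,\quad n_1+n_2+n_3=n .
\]

\begin{definition}\label{def:K}
A \emph{Kalman transformation} is a matrix $S=[S_q\ S_p\ S_{co}\ S_\df]$, with blocks of $n_3,n_3,2n_1,2n_2$ columns, such that
\[
S^\top\J S=\diag(\J_{n_3},\J_{n_1},\J_{n_2}),\qquad
\im[S_q\ S_{co}]=\cR,\qquad \im[S_q\ S_\df]=\cN .
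\]
Since $S$ is symplectic up to a column permutation, its singular values are $e^{\pm s_1},\dots,e^{\pm s_n}$ with $s_1\ge\dots\ge s_n\ge0$. We call $s=(s_j)$ its \emph{squeezing spectrum}. Note that $\cond S=\|S\|^2=e^{2s_1}$.
\end{definition}

Let $\boldsymbol q_h,\boldsymbol p_h,\boldsymbol x_{co},\boldsymbol x_\df$ be the blocks of $S^{-1}\boldsymbol x$. The subspaces $\cR\supset\im B$ and $\cN\subset\Ker C$ are $A$-invariant. Hence, in the order $(\boldsymbol q_h,\boldsymbol x_{co},\boldsymbol x_\df,\boldsymbol p_h)$, the system matrices take the Kalman canonical form
\[
\begin{bmatrix}A_h^{11}&A_{12}&A_{13}&A_h^{12}\\0&A_{co}&0&A_{21}\\0&0&A_\df&A_{31}\\0&0&0&A_h^{22}\end{bmatrix},\qquad
\begin{bmatrix}B_h\\B_{co}\\0\\0\end{bmatrix},\qquad
\begin{bmatrix}0&C_{co}&0&C_h\end{bmatrix}.
\]
In this language, \cite[Theorem 4.4]{ZGPG} asserts that every system has an orthogonal Kalman transformation.

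The two-mode squeezer, in the coordinates $(q_1,q_2,p_1,p_2)$, is the symplectic matrix
\[
W_r=\diag(T_r,T_{-r}),\qquad T_r=\begin{bmatrix}\cosh r&\sinh r\\\sinh r&\cosh r\end{bmatrix}.
\]
Let $\cR_r$ be the span of its columns 1 and 3, and $\cN_r$ the span of its columns 2 and 4. Then $\cR_r=\cN_r^\omega$. For $r>0$, both principal angles between these planes equal the angle $\phi\in(0,\pi/2)$ given by any of the equivalent relations
\begin{equation}\label{eq:angle}
\cos\phi=\tanh2r,\qquad\cot\phi=\sinh2r,\qquad\cot(\phi/2)=e^{2r}.
\end{equation}

\begin{example}\label{ex:counter}
Let $n=2$, $m=1$, $H=0$, and let the coupling operator be $\boldsymbol L=\boldsymbol a_1\cosh r-\boldsymbol a_2^*\sinh r$ with $r>0$. Then
\[
C=\begin{bmatrix}\cosh r&-\sinh r&0&0\\0&0&\cosh r&\sinh r\end{bmatrix},
\]
and Lemma \ref{lem:dual} gives $\cN=\Ker C=\cN_r$ and $\cR=\cR_r$. Thus $n_3=0$, and every Kalman transformation has $\im S_{co}=\cR_r$ and $\im S_\df=\cN_r$. These planes are not orthogonal, so $S$ is not orthogonal. In fact, by (\ref{eq:angle}), each of $\cR,\cR^\perp$ meets each of $\cN,\cN^\perp$ only in $0$.
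\end{example}

\section{The squeezing spectra of Kalman transformations}\label{sec:exact}

In Subsection \ref{sub:cells} we define the invariants $r_k$ and construct a distinguished Kalman transformation. All squeezing spectra are determined in Subsection \ref{sub:main}, and the optimal ones in Subsection \ref{sub:opt}.

\subsection{The position of the controllable and unobservable subspaces}\label{sub:cells}

The next lemma takes the place of \cite[Lemma 4.2]{ZGPG}. It is the classical description of a real subspace by its K\"ahler angles, and is closely related to the modewise decomposition of Gaussian states \cite{BR}.

\begin{lemma}\label{lem:cells}
Let $\cN\subset\mathbb R^{2n}$ be any subspace and $\cR=\cN^\omega$. Then $\mathbb R^{2n}$ is an orthogonal sum of $\J$-invariant subspaces, called cells, such that $\cR$ and $\cN$ are the sums of their intersections with the cells. Each cell is of one of four types:
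\begin{description}
\item[(a)] a plane that meets $\cR$ and $\cN$ in the same line;
\item[(b)] a plane contained in $\cR$;
\item[(c)] a plane contained in $\cN$;
\item[(d)] a four-dimensional space whose intersections with $\cR$ and $\cN$ are $\cR_r$ and $\cN_r$, for some $r>0$, in a suitable orthonormal symplectic basis.
\end{description}
\end{lemma}

\pf By the normal form of skew-symmetric matrices, $\cN$ has an orthonormal basis made of single vectors $z$ and pairs $(u,v)$, where $\omega(u,v)=c\in(0,1]$ within each pair and $\omega$ vanishes between different groups. To each group attach the span of its vectors and their images under $\J$. These spans are $\J$-invariant and mutually orthogonal. The orthogonal complement of their sum is $\J$-invariant too, and we split it into orthogonal $\J$-invariant planes.

Orthogonal $\J$-invariant subspaces are $\omega$-orthogonal, so $\cR$ can be computed cell by cell. The planes in the complement have type (b), and a single vector $z$ gives type (a). A pair with $c=1$ has $u=\J v$ and gives type (c).

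If $c<1$, the Gram matrix of $(u,v,\J u,\J v)$ is nonsingular and depends only on $c$. Choose $r>0$ with $\cosh2r=1/c$. The normalized columns 2 and 4 of $W_r$ are orthonormal vectors $\hat u,\hat v$ with $\hat u^\top\J_2\hat v=c$. Hence the linear map taking $(\hat u,\hat v,\J_2\hat u,\J_2\hat v)$ to $(u,v,\J u,\J v)$ is an isometry that intertwines $\J_2$ with $\J$. The cell therefore has type (d). \eop

Let $r_1\ge\dots\ge r_d>0$ be the parameters of the cells of type (d), and put $r_k=0$ for $k>d$. The principal angles between $\cR$ and $\cN$ that lie in $(0,\pi/2)$ are the angles $\phi_1,\dots,\phi_d$ given by (\ref{eq:angle}), each occurring twice. So the $r_k$ do not depend on the choice of cells. Also $d\le\min(n_1,n_2)\le\lfloor n/2\rfloor$. If the columns of $U$ are an orthonormal basis of $\cN$, the singular values of $U^\top\J U$ in $(0,1)$ are the numbers $1/\cosh2r_k$, $k\le d$, each occurring twice.

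Choose an orthonormal symplectic basis in each plane, with its first vector in $\cZ$ for type (a). In the $k$th cell of type (d), take the columns of $W_{r_k}$. Sorting all these vectors into four blocks gives a Kalman transformation $S_*$, whose squeezing spectrum is
\begin{equation}\label{eq:sstar}
s^*=(r_1,r_1,r_2,r_2,\dots,r_d,r_d,0,\dots,0).
\end{equation}
It consists of a passive network and $d$ two-mode squeezers acting on disjoint pairs of modes.

Let $\cV$ be the sum of the cells of types (b)--(d). Let $\Theta$ be the operator on $\cV$ that equals $I$ on $\cR\cap\cV$ and $-I$ on $\cN\cap\cV$. It is $\pm I$ on each plane. On a cell of type (d) it is
\begin{equation}\label{eq:Theta}
W_r\diag(1,-1,1,-1)W_r^{-1}=W_{2r}\diag(1,-1,1,-1),
\end{equation}
with singular values $e^{\pm2r}$, each twice. Hence
\begin{equation}\label{eq:sigmaTheta}
\sigma_{2k-1}(\Theta)=\sigma_{2k}(\Theta)=e^{2r_k},\qquad k=1,\dots,d .
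\end{equation}

\subsection{The characterization of the squeezing spectra}\label{sub:main}

Two lemmas precede the theorem. The first collects the published results that we use.

\begin{lemma}\label{lem:horn}
Let $a,b,c\in\mathbb R^p$ be nonincreasing, and consider the inequalities
\begin{equation}\label{eq:horn}
\sum_{k\in\mathsf K}c_k\le\sum_{i\in\mathsf I}a_i+\sum_{j\in\mathsf J}b_j\qquad\text{for all }(\mathsf I,\mathsf J,\mathsf K)\in\mathrm{LR}^p .
\end{equation}
\begin{description}
\item[(i)] (\cite{Ful}; \cite[Proposition 3.1, Remark 3.3]{FFLP}) If $a,b,c$ are nonnegative, then (\ref{eq:horn}) holds if and only if there are real symmetric $X,Y,\Gamma$ with eigenvalues $a,b,c$ and $X+Y\ge\Gamma$.
\item[(ii)] (\cite{Kly}; \cite[Theorem 4.2]{AMW}) There are real symmetric $X,Y$ such that $X,Y,X+Y$ have eigenvalues $a,b,c$ if and only if there are real $M_1,M_2$ such that $M_1,M_2,M_1M_2$ have singular values $(e^{a_i}),(e^{b_i}),(e^{c_i})$. In that case (\ref{eq:horn}) holds \cite[Proposition 2.1]{FFLP}.
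\item[(iii)] (\cite[Lemma 1.18]{FFLP}) If $(\mathsf I,\mathsf J,\mathsf K)\in\mathrm{LR}^p$, then $(\mathsf F,\mathsf F,\mathsf G)\in\mathrm{LR}^{2p}$, where
\[
\mathsf F=\{2i-1:i\in\mathsf I\}\cup\{2j:j\in\mathsf J\},\qquad\mathsf G=\{2k-1,\,2k:k\in\mathsf K\}.
\]
\end{description}
\end{lemma}

The second lemma involves no symplectic structure. It concerns canonical correlations of a matrix with given eigenvalues, a problem studied by Drury \cite{Dru}, and we claim no novelty for it. The proof given here adapts the scaling and splitting induction of Li and Poon \cite{LP}.

\begin{lemma}\label{lem:G}
Let $X,Y,\Gamma$ be symmetric $d\times d$ matrices with eigenvalues $(a_k)$, $(b_k)$, $(2r_k)$, where all $r_k>0$, and suppose $X+Y\ge\Gamma$. Put $R=\diag(r_1,\dots,r_d)$ and $T=\bigl[\begin{smallmatrix}\cosh R&\sinh R\\\sinh R&\cosh R\end{smallmatrix}\bigr]$. Then there are invertible $d\times d$ matrices $G_1,G_2$ such that $T\diag(G_1,G_2)$ has singular values $e^{a_1},\dots,e^{a_d},e^{-b_1},\dots,e^{-b_d}$.
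\end{lemma}

\pf It suffices to find a $2d\times2d$ matrix $G$ with these singular values and the following property. Its first $d$ columns span $\ell_1\oplus\dots\oplus\ell_d$ and its last $d$ columns span $\ell_1'\oplus\dots\oplus\ell_d'$, where $\ell_k,\ell_k'$ are lines whose angle has cotangent $\sinh2r_k$, and the planes $\ell_k+\ell_k'$ are mutually orthogonal. Indeed, $T$ has this property by (\ref{eq:angle}). So for some orthogonal $O$, the two block columns of $OG$ have the same ranges as those of $T$, which means that $OG=T\diag(G_1,G_2)$.

We construct $G$ by induction on $d$. For $\tau\ge1$ let $\Gamma_\tau=\operatorname{arsinh}(\tau\sinh\Gamma)$. Then $\Gamma_\tau\ge\Gamma$, and $\Gamma$ is a function of $\Gamma_\tau$. Consider the $\tau\ge1$ for which $O_1XO_1^\top+O_2YO_2^\top\ge\Gamma_\tau$ with some orthogonal $O_1,O_2$. This set contains $1$, is closed by compactness, and is bounded because $\Gamma>0$. Let $\tau$ be its maximum. After replacing $X,Y$ by the corresponding conjugates, we have $D=X+Y-\Gamma_\tau\ge0$.

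Case (I): $D=0$. The eigenvalues $\gamma_k$ of $X+Y$ satisfy $\sinh\gamma_k=\tau\sinh2r_k$. By Lemma \ref{lem:horn}(ii) and the singular value decomposition, there are $M_1,M_2$ with singular values $(e^{a_k}),(e^{b_k})$ and $M_1M_2=\diag(e^{\gamma_k})$. Choose $\theta$ with $\sin2\theta=1/\tau$, and set
\[
G=\begin{bmatrix}M_1&0\\0&M_2^{-1}\end{bmatrix}\begin{bmatrix}I\cos\theta&-I\sin\theta\\I\sin\theta&I\cos\theta\end{bmatrix}.
\]
This matrix has the required singular values. Multiplying each block column on the right by $M_2$ shows that its range is a sum of lines in the coordinate planes $(k,d+k)$. The two lines in the $k$th plane are spanned by $(e^{\gamma_k}\cos\theta,\sin\theta)$ and $(-e^{\gamma_k}\sin\theta,\cos\theta)$. The cotangent of their angle is
\[
\frac{(e^{2\gamma_k}-1)\sin\theta\cos\theta}{e^{\gamma_k}}=\sin2\theta\,\sinh\gamma_k=\sinh2r_k .
\]

Case (II): $X,Y,\Gamma_\tau$ have a common invariant subspace other than $0$ and $\mathbb R^d$. This subspace and its orthogonal complement are also $\Gamma$-invariant, and $X+Y\ge\Gamma$ on each. Apply the induction hypothesis to both parts, take the direct sum, and regroup the columns.

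Case (III): neither of the above holds. We show that this is impossible. The map
\[
(O_1,O_2,O_3)\mapsto O_1XO_1^\top+O_2YO_2^\top-O_3\Gamma_\tau O_3^\top
\]
sends triples of orthogonal matrices into the affine space of symmetric matrices with trace $\operatorname{tr}D>0$. Let a symmetric $\Psi$ be orthogonal to the range of its differential at $(I,I,I)$. Then $\operatorname{tr}(K[X,\Psi])=\operatorname{tr}(\Psi[K,X])=0$ for all skew-symmetric $K$, so $[X,\Psi]=0$. In the same way $\Psi$ commutes with $Y$ and $\Gamma_\tau$. Its eigenspaces are common invariant subspaces, so $\Psi$ is scalar.

The map is thus a submersion at $(I,I,I)$. Its image contains the positive definite matrix $(1-t)D+t(\operatorname{tr}D/d)I$ for small $t>0$. Conjugating by $O_3^\top$ gives conjugates $X',Y'$ of $X,Y$ with $X'+Y'>\Gamma_\tau$, which contradicts the maximality of $\tau$.

For $d=1$, Case (II) cannot occur, so the induction starts. \eop

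We can now prove the first main result.

\begin{theorem}\label{thm:main}
Let $r_1\ge\dots\ge r_d>0$ be the invariants of the linear quantum system (\ref{eq:sys}), and let $s_1\ge\dots\ge s_n\ge0$. The following are equivalent.
\begin{description}
\item[(i)] The system has a Kalman transformation with squeezing spectrum $s$.
\item[(ii)] For all $(\mathsf I,\mathsf J,\mathsf K)\in\mathrm{LR}^d$,
\begin{equation}\label{eq:main}
2\sum_{k\in\mathsf K}r_k\le\sum_{i\in\mathsf I}s_{2i-1}+\sum_{j\in\mathsf J}s_{2j}.
\end{equation}
\item[(iii)] There are symmetric $d\times d$ matrices $X$ and $Y$, with eigenvalues $s_1,s_3,\dots,s_{2d-1}$ and $s_2,s_4,\dots,s_{2d}$, such that $X+Y\ge2\diag(r_1,\dots,r_d)$.
\end{description}
For $d=0$, conditions (ii) and (iii) are vacuous.
\end{theorem}

\pf The equivalence of (ii) and (iii) is Lemma \ref{lem:horn}(i).

(i)$\Rightarrow$(ii). Let $n'=n_1+n_2$, let the columns of $Q$ be an orthonormal symplectic basis of $\cV$, and set $M=Q^\top[S_{co}\ S_\df]$. We have the orthogonal sums $\cR=\cZ\oplus(\cR\cap\cV)$ and $\cN=\cZ\oplus(\cN\cap\cV)$. So the columns of $[S_{co}\ S_\df]-QM$ lie in $\cZ$. Since $\cZ$ is $\omega$-orthogonal to $\cZ\oplus\cV$,
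\[
M^\top\J_{n'}M=\diag(\J_{n_1},\J_{n_2}).
\]
Thus $M$ is invertible, and $M^{-1}$ has the same singular values as $M$. Because $M$ is a compression of $S$, we have $\sigma_j(M)\le\sigma_j(S)=e^{s_j}$ for $j\le2d$.

The first $2n_1$ columns of $QM$ are a basis of $\cR\cap\cV$, and the others are a basis of $\cN\cap\cV$. With $\Sigma=\diag(I_{2n_1},-I_{2n_2})$, the matrix of $\Theta$ in the basis $Q$ is therefore $M\cdot\Sigma M^{-1}$. Given $(\mathsf I,\mathsf J,\mathsf K)\in\mathrm{LR}^d$, take $(\mathsf F,\mathsf F,\mathsf G)\in\mathrm{LR}^{2d}\subset\mathrm{LR}^{2n'}$ from Lemma \ref{lem:horn}(iii). Applying Lemma \ref{lem:horn}(ii) to this product and using (\ref{eq:sigmaTheta}), we get
\[
4\sum_{k\in\mathsf K}r_k=\sum_{g\in\mathsf G}\log\sigma_g(\Theta)\le2\sum_{f\in\mathsf F}\log\sigma_f(M)\le2\sum_{f\in\mathsf F}s_f .
\]
This is (\ref{eq:main}).

(iii)$\Rightarrow$(i). On the sum of the cells of type (d), after a reordering of the coordinates, $S_*$ is $\diag(T,T^{-1})$ with $T$ as in Lemma \ref{lem:G}. Its first and third groups of $d$ columns belong to $S_{co}$, and the other two belong to $S_\df$. Take $G_1,G_2$ from Lemma \ref{lem:G}, and multiply on the right by $\diag(G_1,G_2,G_1^{-\top},G_2^{-\top})$. This preserves the conditions of Definition \ref{def:K}. The result is $\diag(G,G^{-\top})$ with $G=T\diag(G_1,G_2)$, and its singular values are $e^{\pm s_1},\dots,e^{\pm s_{2d}}$.

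The remaining cells are $n-2d$ planes. Number them by $j=2d+1,\dots,n$, and multiply the two basis vectors of the $j$th plane by $e^{s_j}$ and $e^{-s_j}$. This gives a Kalman transformation with squeezing spectrum $s$. \eop

\begin{example}
For $d=1$, the only condition is $s_1+s_2\ge2r_1$. For $d=2$, the conditions are
\[
s_1+s_2\ge2r_1,\quad s_1+s_4\ge2r_2,\quad s_2+s_3\ge2r_2,\quad s_1+s_2+s_3+s_4\ge2(r_1+r_2).
\]
\end{example}

\subsection{Optimal Kalman transformations}\label{sub:opt}

Let $\kappa(H,C)$ denote the least condition number of a Kalman transformation of $(H,C)$.

\begin{corollary}\label{cor:opt}
For every system (\ref{eq:sys}), the following hold.
\begin{description}
\item[(i)] Among all Kalman transformations, $S_*$ minimizes every unitarily invariant norm. In particular, $\kappa(H,C)=e^{2r_1}$.
\item[(ii)] An orthogonal Kalman transformation exists if and only if $d=0$, that is, if and only if $P_\cR P_\cN=P_\cN P_\cR$.
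\item[(iii)] A Kalman transformation with at most $k$ nonzero $s_j$ exists if and only if $k\ge d$. For $1\le d\le k\le2d$, the least condition number of such a transformation is
\[
\exp\Bigl(2\max_{1\le i\le d}\,(r_i+r_{k+1-i})\Bigr).
\]
\end{description}
\end{corollary}

\pf (i) The triples $\mathsf I=\mathsf J=\mathsf K=\{1,\dots,\ell\}$ give $\sum_{j\le p}s_j\ge\sum_{j\le p}s_j^*$ for even $p\le2d$. The left side is concave and nondecreasing in $p$. By (\ref{eq:sstar}), the right side is linear between consecutive even values of $p$ and constant for $p\ge2d$. So the inequality holds for all $p$, and $(s,-s)$ majorizes $(s^*,-s^*)$. The exponential is convex, so the singular values of $S$ weakly majorize those of $S_*$. The claim follows from Ky Fan's dominance theorem.

(ii) The first criterion follows from (i). The two projections commute on cells of types (a)--(c), and do not commute on cells of type (d).

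(iii) In Theorem \ref{thm:main}(iii), $X+Y$ is positive definite, so $k\ge\operatorname{rank}X+\operatorname{rank}Y\ge d$. It remains to treat $1\le d\le k\le2d$. The inequalities (\ref{eq:main}) are monotone in $s$, so we may assume $s_1=\dots=s_k=\sigma$ and $s_j=0$ for $j>k$. The condition becomes
\[
\sigma(P_1+P_2)\ge2\diag(r_1,\dots,r_d)
\]
for orthogonal projections $P_1,P_2$ of ranks $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$.

Write $P_i=U_iU_i^\top$, where $U_i$ has orthonormal columns. The $k\times k$ Gram matrix of $[U_1\ U_2]$ has identity diagonal blocks. Hence its eigenvalues $\mu_1\ge\dots\ge\mu_k\ge0$ satisfy $\mu_i+\mu_{k+1-i}=2$. The first $d$ of them are the eigenvalues of $P_1+P_2$. So $2r_i\le\sigma\mu_i$ for all $i\le k$, and $r_i+r_{k+1-i}\le\sigma$.

Conversely, let $\sigma=\max_i(r_i+r_{k+1-i})$, and define $P_1,P_2$ blockwise. On each coordinate $i\le k-d$, put $P_1=P_2=1$. On each pair of coordinates $i<i'\le d$ with $i+i'=k+1$, put $\rho=r_{i'}/\sigma$ and project onto the vectors $(\sqrt{1-\rho},\pm\sqrt\rho)$. On this pair,
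\[
\sigma(P_1+P_2)=2\diag(\sigma-r_{i'},r_{i'})\ge2\diag(r_i,r_{i'}).
\]
If $k$ is odd, put $P_1=1$ and $P_2=0$ on the coordinate $(k+1)/2$. These projections have the required ranks and satisfy the condition. \eop

\begin{remark}
We have $d=0$ if $n_1=0$ or $n_2=0$. We also have $d=0$ for passive systems, where $\cN$ is $\J$-invariant and so $\cR=\cN^\perp$. In general, the four subspaces of \cite[Lemma 4.2]{ZGPG} span exactly the cells of types (a)--(c), which have total dimension $2n-4d$.
\end{remark}

\begin{remark}
Suppose $n_3=0$ and $d\ge1$. Then $e^{2r_1}=\cot(\phi_1/2)$ is also the least condition number of an arbitrary matrix whose block columns span $\cR$ and $\cN$ \cite{Dem}. So the symplectic constraint does not worsen the conditioning in this case.
\end{remark}

For a positive definite Hamiltonian, the argument behind Wielandt's inequality gives a bound that does not depend on $n$ or $C$.

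\begin{corollary}\label{cor:pos}
If $H>0$, then $n_3=0$ and $\kappa(H,C)\le\sqrt{\cond H}$. Equality occurs for every value of $\cond H$.
\end{corollary}

\pf By (\ref{eq:Horth}), $z^\top Hz=0$ on $\cZ$, so $\cZ=0$. The bound is trivial for $d=0$. Otherwise take unit vectors $x\in\cR$ and $y\in\cN$ at angle $\phi_1$. By (\ref{eq:Horth}), $(x+y)^\top H(x+y)=(x-y)^\top H(x-y)$. Hence
\[
e^{4r_1}=\cot^2(\phi_1/2)=\|x+y\|^2/\|x-y\|^2\le\cond H .
\]
For equality, take $C$ from Example \ref{ex:counter} and $H=W_{-2r}$, with $r\ge0$. Since $W_r^\top HW_r=I$, Lemma \ref{lem:dual} gives $\cN=\cN_r$. Thus $\kappa(H,C)=e^{2r}$, while $\cond H=e^{4r}$. \eop

\section{The Kalman decomposition with backward error}\label{sec:approx}

Rescaling $H$ or $C$ by a nonzero constant does not change $\cN$. So Example \ref{ex:counter} shows that $\kappa(H,C)$ is unbounded even when $\|H\|,\|C\|\le1$. In this section we ask whether a nearby system has a well-conditioned decomposition. A generic perturbation makes the system controllable and observable, and so removes the structure to be displayed. We therefore admit only perturbations that do not decrease $\dim\cN$.

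\subsection{A uniform upper bound}

\begin{lemma}\label{lem:dense}
Let $\cW\subset\mathbb R^{2n}$ be a subspace and $m\ge1$. Consider the linear space of systems $(H,C)$ that satisfy (\ref{eq:Horth}) and $C\cW=0$. The systems with $\cN=\cW$ are dense in it.
\end{lemma}

\pf On this space $\cN\supset\cW$, by Lemma \ref{lem:dual}. Equality holds exactly when the observability matrix of $(\J H,C)$ has a nonzero minor of order $2n-\dim\cW$. These minors are polynomials, so it suffices to find one system with $\cN=\cW$.

Use the canonical coordinates given by the matrix $S_*$ for $\cW$, in which $\cW=\{p_h=0,\ x_{co}=0\}$. Take
\[
\tfrac12x^\top Hx=\sum_jj\,q_{h,j}p_{h,j}+\tfrac12\sum_jj\,(q_{co,j}^2+p_{co,j}^2),
\]
and let $C$ have the single nonzero row $x\mapsto\sum_jp_{h,j}+\sum_jq_{co,j}$. Along $\dot x=\J Hx$, this output is a combination of the linearly independent functions $e^{-jt},\cos jt,\sin jt$. The coefficients are the initial values of $p_h$ and $x_{co}$. So the output vanishes identically exactly when $x(0)\in\cW$. \eop

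\begin{remark}
In particular, every choice of $n_1,n_2,n_3$ and $r_1,\dots,r_d$ with $d\le\min(n_1,n_2)$ occurs for a system with one field.
\end{remark}

\begin{theorem}\label{thm:upper}
Let $\|H\|,\|C\|\le1$ and $0<\varepsilon\le1$. There is a system $(H',C')$, with the same $n$ and $m$ and with unobservable subspace $\cN'$, such that $\|H'-H\|\le\varepsilon$, $\|C'-C\|\le\varepsilon$, $\dim\cN'=\dim\cN$, and
\[
\kappa(H',C')\le(2/\varepsilon)^d\le(2/\varepsilon)^{\lfloor n/2\rfloor}.
\]
\end{theorem}

\pf Put $\delta=\varepsilon/2$, $t_0=0$, $t_j=e^{-2r_j}$ for $1\le j\le d$, and $t_{d+1}=1$. Let $k\in\{0,\dots,d\}$ be the largest index with $t_k\le\delta t_{k+1}$. By maximality, $t_{k+1}\ge\delta^{d-k}\ge\delta^d$. We shall merge $\cR$ and $\cN$ in the first $k$ cells of type (d).

In the $j$th of these cells, let $\cZ_j$ be the span of $(1,1,0,0)^\top$ and $(0,0,1,-1)^\top$. The form $\omega$ vanishes on $\cZ_j$. Put $\cZ'=\cZ\oplus\cZ_1\oplus\dots\oplus\cZ_k$. Define $\Lambda:\cZ'\to\mathbb R^{2n}$ to be $0$ on $\cZ$ and $t_j\diag(1,-1,1,-1)$ on $\cZ_j$. Then $\|\Lambda\|\le t_k\le\delta$. Since $(1+t_j,1-t_j)$ is proportional to $(\cosh r_j,\sinh r_j)$,
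\begin{equation}\label{eq:Lambda}
z+\Lambda z\in\cR,\qquad z-\Lambda z\in\cN\qquad(z\in\cZ').
\end{equation}
Let $\cV'$ be the sum of the cells in $\cV$ other than these $k$ cells. By (\ref{eq:Theta}), the norm of $\Theta$ on $\cV'$ is at most $1/t_{k+1}$.

Let $z,w\in\cZ'$, and write $x\in\cV'$ as $x_++x_-$ with $x_+\in\cR\cap\cV'$ and $x_-\in\cN\cap\cV'$. By (\ref{eq:Horth}) and (\ref{eq:Lambda}),
\begin{gather*}
(z+\Lambda z)^\top Hx_-=0,\qquad(z-\Lambda z)^\top Hx_+=0,\\
(z+\Lambda z)^\top H(w-\Lambda w)=0,\qquad(z-\Lambda z)^\top H(w+\Lambda w)=0 .
\end{gather*}
Adding the two equations in each line, and using $C\cN=0$, we find
\[
z^\top Hx=(\Lambda z)^\top H\Theta x,\qquad z^\top Hw=(\Lambda z)^\top H\Lambda w,\qquad Cz=C\Lambda z .
\]
Hence $\|P_{\cZ'}HP_{\cV'}\|\le t_k/t_{k+1}\le\delta$, $\|P_{\cZ'}HP_{\cZ'}\|\le\delta^2$, and $\|CP_{\cZ'}\|\le\delta$. Define
\[
H''=H-P_{\cZ'}HP_{\cZ'}-P_{\cZ'}HP_{\cV'}-P_{\cV'}HP_{\cZ'},\qquad C''=C-CP_{\cZ'} .
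\]
Since $\cZ'\perp\cV'$, we have $\|H''-H\|\le\delta^2+\delta<\varepsilon$ and $\|C''-C\|\le\delta<\varepsilon$.

Let $\cW=\cZ'\oplus(\cN\cap\cV')$. Then $\dim\cW=\dim\cN$ and $\cW^\omega=\cZ'\oplus(\cR\cap\cV')$. The bilinear form of $H''$ vanishes on $\cZ'\times(\cZ'\oplus\cV')$ and agrees with that of $H$ on $\cV'\times\cV'$. So $H''$ and $\cW$ satisfy (\ref{eq:Horth}), and also $C''\cW=0$. By Lemma \ref{lem:dense}, an arbitrarily small further change gives a system $(H',C')$ with $\cN'=\cW$.

For the subspace $\cW$, each of the $k$ modified cells splits into two cells of type (a), and the other cells keep their types. The invariants of $(H',C')$ are therefore $r_{k+1},\dots,r_d$. By Corollary \ref{cor:opt}, $\kappa(H',C')=1/t_{k+1}\le\delta^{-d}$. \eop

\begin{remark}
The perturbation preserves $\dim\cR$ and $\dim\cN$, but it changes $(n_1,n_2,n_3)$ to $(n_1-k,n_2-k,n_3+2k)$. It trades $k$ strongly squeezed decoherence-free modes for $2k$ quantum-nondemolition variables.
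\end{remark}

\subsection{Optimality of the exponent}

The proof above loses a factor $\delta$ for each cell when the $t_j$ form a geometric progression. The next theorem shows that such a loss cannot be avoided.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $m\ge n/2$. There is $c_n>0$ such that for every $0<\varepsilon\le1$ some system $(H,C)$ with $\|H\|,\|C\|\le1$ has the following property. Every system $(H',C')$ with $\|H'-H\|\le\varepsilon$, $\|C'-C\|\le\varepsilon$ and $\dim\cN'\ge\dim\cN$ satisfies
\[
\kappa(H',C')\ge c_n\,\varepsilon^{-\lfloor n/2\rfloor}.
\]
\end{theorem}

\pf Since $\kappa\ge1$, it suffices to treat $\varepsilon$ below a threshold that depends on $n$. By rescaling, we may construct a system of norm at most $4$ and allow perturbations of size $4\varepsilon$. Put $\nu=\lfloor n/2\rfloor$ and $\eta=\beta\varepsilon\le1$, where $\beta\ge1$ will be fixed in terms of $n$. The constants in $O(\cdot)$ depend only on $n$.

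\textit{Step 1: the system.} Let $E$ be the $\nu\times\nu$ matrix with ones on the superdiagonal and zeros elsewhere, and let $\Delta=\diag(\eta,\eta^2,\dots,\eta^\nu)$. Then $E\Delta=\eta\Delta E$. Put
\[
F_1=3I+E^\top,\quad F_2=-3I-\eta E,\quad F=\diag(F_1,F_2),\quad K=\begin{bmatrix}0&\Delta\\-\Delta&0\end{bmatrix},
\]
so that $F^\top K+KF=0$. For $n=2\nu$ define
\[
H=\begin{bmatrix}0&F^\top\\F&0\end{bmatrix},\qquad C=\begin{bmatrix}-K&I_{2\nu}\end{bmatrix},\qquad U=\begin{bmatrix}I_{2\nu}\\K\end{bmatrix}.
\]
For odd $n$, append one mode with zero Hamiltonian, add two rows to $C$ that read its quadratures, and add two zero rows to $U$. In both cases, pad $C$ with zero rows until it has $2m$ rows. Then
\[
\J HU=UF,\qquad U^\top\J U=2K,\qquad\cN=\Ker C=\im U .
\]
Also $\|H\|\le4$, and the nonzero singular values of $C$ and of $U$ lie in $[1,\sqrt2]$.

\textit{Step 2: a basis of $\cN'$.} Let $(H',C')$ be an admissible perturbation. A unit vector $x\in\cN'$ has $\|Cx\|\le4\varepsilon$, so it is within $4\varepsilon$ of $\cN$. Together with $\dim\cN'\ge2\nu$, this gives $\dim\cN'=2\nu$ and $\|P_{\cN'}-P_\cN\|\le4\varepsilon$. Hence the columns of $U'=P_{\cN'}U=U+O(\varepsilon)$ are a basis of $\cN'$. By invariance, $\J H'U'=U'F'$ for some $F'$, and $F'=F+O(\varepsilon)$.

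On the circles $|z\mp3|=2$, the resolvent of $F$ has norm at most $1$. So the spectral projections $\Pi'_\pm$ of $F'$ for the two discs, which are real, differ by $O(\varepsilon)$ from the coordinate projections $\Pi_\pm$ that belong to $F$. Multiply $U'$ on the right by $\Pi_+'\Pi_++\Pi_-'\Pi_-=I+O(\varepsilon)$. We may then assume that
\[
U'=U+O(\varepsilon),\qquad F'=\diag(F_1',F_2'),\qquad F_i'=F_i+O(\varepsilon).
\]
The spectra of $F_1'$ and $F_2'$ lie in the open right and left half planes, respectively.

\textit{Step 3: the symplectic form on $\cN'$.} The matrix $K'=\frac12U'^\top\J U'=K+O(\varepsilon)$ is skew-symmetric, and $K'F'=-\frac12U'^\top H'U'$ is symmetric. So $F'^\top K'+K'F'=0$. The diagonal blocks of $K'$ solve homogeneous Lyapunov equations, and they vanish by the location of the spectra. The upper right block $\Delta'=\Delta+O(\varepsilon)$ satisfies $F_1'^\top\Delta'+\Delta'F_2'=0$. Equivalently, $E_1\Delta'=\eta\Delta'E_2$, where
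\[
E_1=F_1'^\top-3I=E+O(\varepsilon),\qquad E_2=-\eta^{-1}(F_2'+3I)=E+O(1/\beta).
\]
Let $e_1,\dots,e_\nu$ be the standard basis, and put $w^\top=\eta^{-1}e_1^\top\Delta'=e_1^\top+O(1/\beta)$. Then
\[
e_1^\top E_1^{j-1}\Delta'=\eta^j\,w^\top E_2^{j-1},\qquad j=1,\dots,\nu .
\]
Stacking these rows gives $L_1\Delta'=\Delta L_2$, where $L_1$ has the rows $e_1^\top E_1^{j-1}$ and $L_2$ has the rows $w^\top E_2^{j-1}$. Since $e_1^\top E^{j-1}=e_j^\top$, we have $L_1=I+O(\varepsilon)$ and $L_2=I+O(1/\beta)$. Fix $\beta$ so large, and then the threshold for $\varepsilon$ so small, that $\|L_i-I\|\le1/2$ and $\sigma_{2\nu}(U')\ge1/2$. Then $\Delta'=L_1^{-1}\Delta L_2$ is invertible, and its least singular value is at most $3\eta^\nu$. The same holds for $K'$.

\textit{Step 4: the condition number.} Since $K'$ is invertible, the perturbed system has $n_3=0$. Any Kalman transformation $S$ of it therefore has $S_\df=U'V$ for some square $V$, with $2V^\top K'V=\J_\nu$ and $\|V\|\le2\|S\|$. It follows that
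\[
\frac1{3\eta^\nu}\le\|K'^{-1}\|=2\|V\J_\nu^{-1}V^\top\|\le8\|S\|^2=8\cond S .
\]
Hence $\kappa(H',C')\ge(\beta\varepsilon)^{-\nu}/24$. \eop

\begin{remark}
For small $\varepsilon$ the lower bound exceeds $1$. Hence the orthogonal statement of \cite{ZGPG} cannot in general be recovered by a small change of the model either, unless the unobservable subspace is allowed to shrink.
\end{remark}

\section{Applications}\label{sec:apps}

An opto-mechanical system with two optical modes and one damped mechanical mode is studied in \cite[Example 5.1]{ZGPG}. In each of the three regimes considered there, the two optical modes have the same detuning, and an orthogonal Kalman transformation exists. Opposite detunings lead to a different outcome.

\begin{example}
Drive the first optical mode on the red sideband and the second on the blue sideband, as in \cite{Tia,WC}. In the rotating-wave approximation,
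\begin{align*}
\boldsymbol H&=g_1(\boldsymbol a_1^*\boldsymbol a_3+\boldsymbol a_1\boldsymbol a_3^*)+g_2(\boldsymbol a_2\boldsymbol a_3+\boldsymbol a_2^*\boldsymbol a_3^*)\\
&=(g_1\boldsymbol q_1+g_2\boldsymbol q_2)\boldsymbol q_3+(g_1\boldsymbol p_1-g_2\boldsymbol p_2)\boldsymbol p_3,
\end{align*}
and $\boldsymbol L=\sqrt\gamma\,\boldsymbol a_3$, with $g_1,g_2,\gamma>0$. Lemma \ref{lem:dual} gives
\[
\cN=\{q_3=p_3=0,\ g_1q_1+g_2q_2=0,\ g_1p_1-g_2p_2=0\}.
\]
On an orthonormal basis of this plane, $\omega$ takes the value $\pm(g_1^2-g_2^2)/(g_1^2+g_2^2)$.

\textit{Case 1: $g_1\ne g_2$.} Here $(n_1,n_2,n_3)=(2,1,0)$ and $d=1$. The decoherence-free mode is the Bogoliubov dark mode of \cite{Tia,WC}. No orthogonal Kalman transformation exists. By Theorem \ref{thm:main}, the possible squeezing spectra are exactly those with
\[
s_1+s_2\ge\log\frac{g_1+g_2}{|g_1-g_2|},
\]
and the least condition number is $(g_1+g_2)/|g_1-g_2|$.

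\textit{Case 2: $g_1=g_2$.} Here $(n_1,n_2,n_3)=(1,0,2)$ and $d=0$, so an orthogonal Kalman transformation exists. Thus the optimal condition number diverges as $g_2\to g_1$ and equals $1$ at the limit. Replacing a nearly balanced system by a balanced one is a perturbation of the kind used in Theorem \ref{thm:upper}.
\end{example}

\section{Conclusion}\label{sec:con}

A linear quantum system has an orthogonal Kalman transformation exactly when the orthogonal projections onto its controllable and unobservable subspaces commute. For every system, the angles between these subspaces determine all squeezing spectra of Kalman transformations. They also determine the best condition number for each admissible number of squeezers. For normalized systems with at least $n/2$ fields, a backward error $\varepsilon$ reduces the worst-case condition number to the exact order $\varepsilon^{-\lfloor n/2\rfloor}$ for fixed $n$. We have not determined the optimal exponent for fewer fields, or the optimal dependence of the constant on $n$.

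\end{document}
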